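# Approximating a Multiple Depot, Terminal Hamiltonian Path Problem: Ratio 5/3 for a Fixed Number of Depots and 23/13 in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathinam and Sengupta stated that a Lagrangian algorithm has approximation ratio 5/3 for the Multiple Depot, Terminal Hamiltonian Path Problem with symmetric costs that satisfy the triangle inequality. That theorem is false as stated. With two depots, a permitted run of the algorithm costs nearly twice the optimum, and the lower bound used in its analysis can be nearly half the optimum. For the same class of costs, we give a short proof of the ratio 5/3 for a different algorithm, which runs in polynomial time for each fixed number of depots. When the number of depots is part of the input, we prove the weaker ratio 23/13 < 1.77 in polynomial time. We do not obtain 5/3 in that case.

**Keywords**

Multiple Depot Routing, Hamiltonian Paths, Parity Correction, Approximation Algorithms.

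## I. INTRODUCTION

An instance of the Multiple Depot, Terminal Hamiltonian Path Problem (MDTHPP) has $k$ depots, $k$ terminals and $n\ge k$ destinations. A solution is a set of $k$ vertex-disjoint paths that cover all the vertices. Each path leads from a depot, through at least one destination, to a terminal. The pairing of depots with terminals is free, and the total cost is to be minimized. Throughout, costs are symmetric and satisfy the triangle inequality.

Rathinam and Sengupta [1, Theorem IV.1] claimed the ratio $\frac53$ for their polynomial-time algorithm *approx*. Section III refutes this claim, so it cannot be proved at full strength. We prove two replacements: the ratio $\frac53$ in time polynomial for each fixed $k$, and the ratio $\frac{23}{13}$ in time polynomial for arbitrary $k$. **Neither is a polynomial-time $\frac53$-approximation for arbitrary $k$, and we leave the existence of one open.**

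For $k=1$, the ratio $\frac53$ is due to Hoogeveen [2]. The closest work for larger $k$ is by Yang and Liu [3], who give the ratio $2-\frac1{2k+1}$ in general and, by divide and conquer, $\frac53+\varepsilon$ for fixed $k$ and $\varepsilon$. We quote their results from memory, and our recursion may overlap with theirs. Ours loses no $\varepsilon$.

More is known about the Multiple Depot TSP, in which each salesman returns to his depot. Xu and Rodrigues [4] obtained $\frac32$ for fixed $k$. Deppert, Kaul and Mnich [5] showed that its subtour relaxation has integrality gap approaching 2. For arbitrary $k$, the best ratio we know of is $1+1/\sqrt2\approx1.707$, by Zhao, Liu and Xiao [6]. This problem reduces to MDTHPP by placing a terminal and an extra destination at every depot, so the full claim of [1] would improve on [6]. Alimi and Ruderer [7] used the method of [6] to obtain a ratio below 1.8833 for paths with a prescribed pairing of the ends.

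### A. Our approach

We start from the constrained forests of [1], but correct the parities of all the trees with a single matching. Overlay the forest with an optimal solution. If the overlay has no bridge, Hoogeveen's argument, in the fractional form of An, Kleinberg and Shmoys [8], bounds the matching by a third of the overlay. If it has a bridge, the instance splits there at no loss, and we recurse. This is the entire proof of the ratio $\frac53$. It needs no Lagrangian dual, ellipsoid method or integrality ratio.

For arbitrary $k$ we pay for the bridges instead of searching for them. The vertex labels we use are, up to scaling, those of [6]. Charging connecting edges to maximum labels, and averaging two matching bounds, also come from [6]. The added idea is to put the labels into the constrained forest problem, both as vertex penalties in the manner of Held and Karp [9] and as a reward on edges that join different labels.

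## II. PROBLEM FORMULATION

Let $D$, $T$ and $U$ be the sets of depots, terminals and destinations, and let $V=D\cup T\cup U$. The costs $C_{uv}$ are nonnegative rationals, and $C_{opt}$ is the optimal cost. For a function $f$ on edges and an edge multiset $A$, write $f(A)=\sum_{e\in A}f_e$. The sum $A+A'$ keeps both copies of a shared edge. A *bridge* of a multigraph is an edge on no cycle, where two parallel edges count as a cycle.

An edge is *admissible* if it has an end in $U$. A *constrained forest* is a spanning forest of admissible edges in which every tree contains exactly one depot and exactly one terminal. Every solution is a constrained forest.

The depot–terminal path of a tree is its *trunk*. By admissibility, each trunk contains a destination. For a constrained forest $F$, let $P$ be the set of trunk edges and let $R=F\setminus P$. Direct the edges of $R$ away from the trunks. Each destination off the trunks is then the head of exactly one edge of $R$, and no other vertex is a head.

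We use two classical results.

**Lemma II.1** (weighted matroid intersection [10]): For arbitrary rational edge weights, a constrained forest of minimum weight can be found in polynomial time.

Indeed, [10] finds a minimum-weight common base of two matroids. As observed in [1], constrained forests are such common bases. Take the two graphic matroids on the admissible edges obtained by merging $D$, respectively $T$, into one vertex.

**Lemma II.2** (Edmonds and Johnson [11]): Let $W\subseteq V$ have even size. Let $y\ge0$ be a function on the edges of a multigraph on $V$. Suppose that the edges leaving $S$ have total $y$-value at least 1 whenever $|S\cap W|$ is odd. Then some perfect matching on $W$ costs at most $\sum_e y_eC_e$.

The usual statement provides an edge set of at most this cost whose odd-degree vertices are exactly $W$. Such a set contains edge-disjoint paths pairing up $W$, and shortcutting them gives the matching.

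## III. LAGRANGIAN DUAL OF MDTHPP

This section shows why the theorem of [1] has to be replaced. The later proofs do not depend on it.

Let $r_v=2$ for $v\in U$ and $r_v=1$ otherwise. For $\lambda\in\mathbf R^V$, define
$$L(\lambda)=\min_F\Big[C(F)+\sum_{v\in V}\lambda_v(\deg_F(v)-r_v)\Big],$$
where $F$ ranges over the constrained forests. Taking an optimal solution for $F$ shows that $L(\lambda)\le C_{opt}$.

Algorithm *approx* takes a maximizer $\lambda^*$ of $L$ and a forest $F^*$ attaining $L(\lambda^*)$. It then routes each salesman through the vertices of his own tree of $F^*$.

Both examples below have $k=2$, with depots $d_1,d_2$ and terminals $t_1,t_2$. Their costs are distances in a graph with unit edge lengths.

**Proposition III.1:** For every $m\ge2$, there is an instance with $C_{opt}=2m+2$ and an optimal pair $(\lambda^*,F^*)$ for which *approx* pays at least $4m$.

*Proof:* Take the cycle $a_1,\dots,a_m,t_1,b_1,\dots,b_m,t_2$ and add the pendant edges $d_1a_1$ and $d_2b_1$. Every constrained forest has $2m+2$ edges, each of cost at least 1. The paths $d_1a_1\dots a_mt_1$ and $d_2b_1\dots b_mt_2$ together cost $2m+2$. Hence $L(0)=C_{opt}=2m+2$, and $\lambda^*=0$ is a maximizer.

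Let $F^*$ consist of the paths $t_2a_1\dots a_m$ and $t_1b_1\dots b_m$ and the two pendant edges. This constrained forest attains $L(0)$. The first salesman must now travel from $d_1$ through $a_m$ to $t_2$, which costs at least $C_{d_1a_m}+C_{a_mt_2}=2m$. By symmetry, the second also pays at least $2m$. ∎

The ratio exceeds $\frac53$ for $m\ge6$ and tends to 2. This example uses an unfavourable choice among optimal pairs, which [1] permits. The next one involves no ties. For $m\ge16$, it contradicts the inequality $\max L\ge\frac35C_{opt}$ of [1, Theorem V.1], on which the analysis there rests.

**Proposition III.2:** For every $m\ge4$, there is an instance with $\max_\lambda L(\lambda)\le m+3$ and $C_{opt}\ge2m$.

*Proof:* Take the path $v_1\dots v_m$. Attach $d_1,t_1$ as leaves at $v_1$, and $d_2,t_2$ as leaves at $v_m$.

Let $F_1$ consist of the path $d_1v_1\dots v_{m-1}$, the edge $v_2t_1$ of cost 2, and the path $d_2v_mt_2$. It costs $m+3$. Its degrees equal $r$, except that $v_2$ has degree 3 and $v_{m-1}$ has degree 1. In its mirror image $F_2$, these two degrees are exchanged. Averaging over $F_1$ and $F_2$ gives $L(\lambda)\le m+3$ for every $\lambda$.

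Now view a solution as two walks in the underlying tree. Each edge $v_iv_{i+1}$ has two of the four walk ends on either side, so it is traversed an even number of times. At most one such edge is unused, since destinations between two unused edges could not be reached. All four leaf edges are used. The cost is therefore at least $2(m-2)+4=2m$. ∎

The error in [1] is in its equation (24), which restricts the inner minimum to forests with the same vertex partition as $F^*$. This preserves the value at $\lambda^*$, but it can raise the value at other multipliers, and hence the maximum.

## IV. APPROXIMATION ALGORITHMS FOR MDTHPP

Both algorithms turn a constrained forest $F=P\cup R$ into a solution by the following procedure *complete*.

- i. Find a minimum-cost perfect matching $M$ on the set $W$ of vertices that have odd degree in $R$.
- ii. Every component of $R+M$ that has an edge is Eulerian and meets a trunk. Insert an Euler tour of that component into one such trunk at a common vertex. This gives $k$ walks that cover $V$.
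- iii. In each walk, keep the two ends and one occurrence of each destination of its own trunk. Also keep one occurrence of each destination that lies on no trunk. Shortcut everything else.

Every salesman retains a destination, so the result is feasible. It is found in polynomial time and costs at most $C(F)+C(M)$.

Call $S\subseteq V$ *balanced* if $1\le|S\cap D|=|S\cap T|\le|S\cap U|$. A balanced set is itself an instance of MDTHPP. Algorithm *split* is as follows.

- i. Find a minimum-cost constrained forest $F$. Take *complete*$(F)$ as a candidate.
- ii. Consider each $e\in F$ and each union $S$ of components of $F-e$. If $S$ and $V\setminus S$ are both balanced, run *split* on each and take the union of the two outputs as a candidate.
- iii. Return the cheapest candidate.

**Theorem IV.1:** For symmetric costs satisfying the triangle inequality, *split* returns a solution of cost at most $\frac53C_{opt}$. Its running time is polynomial for each fixed $k$.

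Algorithm *penalize* uses a single forest.

- i. Give each $u\in D\cup T$ the label $\pi_u=0$.
- ii. While some destination is unlabelled, choose a labelled vertex $u$ and an unlabelled vertex $v$ that minimize
$$\kappa(u,v)=\max\{\pi_u,\ (C_{uv}-\pi_u)/3\}.$$
Set $\pi_v=\kappa(u,v)$, and call $u$ the *parent* of $v$.
- iii. Put $\Delta_{uv}=|\pi_u-\pi_v|$ and
$$w_{uv}=5C_{uv}-8(\pi_u+\pi_v)-3\Delta_{uv}.$$
- iv. Find a constrained forest $F$ that minimizes $w(F)$, and return *complete*$(F)$.

**Theorem IV.2:** For symmetric costs satisfying the triangle inequality, *penalize* returns a solution of cost at most $\frac{23}{13}C_{opt}$. Its running time is polynomial even when $k$ is part of the input.

## V. PROOFS

Fix an optimal solution $H$. For the constrained forest $F$ under discussion, let $B$ be the set of bridges of $F+H$.

### A. Bound on the cost of matching

**Proposition V.1:** For every constrained forest $F$, we have $B\subseteq R$ and
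$$C(M)\le C(R),\qquad 3C(M)\le C(F)+C_{opt}+2C(B).\tag{1}$$

*Proof:* Both $P$ and $H$ have odd degree exactly on $D\cup T$. Thus $P+H$ has even degrees and decomposes into cycles, which gives $B\subseteq R$. It also follows that $W$ is the set of odd-degree vertices of $F+H$, as well as of $R$.

Let $|S\cap W|$ be odd. An odd number of edges of $R$ leave $S$, so Lemma II.2 with $y=1$ on $R$ gives the first bound. An odd number of edges of $F+H$ also leave $S$. Either there are at least three, or there is exactly one and it is a bridge. Lemma II.2 with $y=1$ on $B$ and $y=\frac13$ on the rest of $F+H$ gives the second bound. ∎

### B. Decomposition at a bridge

*Proof of Theorem IV.1:* We use induction on $k$. Since $H$ is a constrained forest, $C(F)\le C_{opt}$. If $B=\emptyset$, then by (1) the first candidate costs at most
$$C(F)+\tfrac13\big(C(F)+C_{opt}\big)\le\tfrac53C_{opt}.$$

Otherwise, take $e\in B\subseteq R$. Let $S$ be the vertex set of the component of $(F-e)+H$ that contains one chosen end of $e$. The other end lies outside $S$, and no edge of $F-e$ or of $H$ leaves $S$. Hence $S$ is a union of components of $F-e$, and each of $S$ and $V\setminus S$ is a nonempty union of paths of $H$. In particular, this case cannot occur when $k=1$. Both sets are balanced and have fewer than $k$ depots, and their optimal costs sum to at most $C(H)$. Step ii tries this pair, and by induction the resulting candidate costs at most $\frac53C_{opt}$.

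For the running time, $F$ has $n+k\le2n$ edges and $F-e$ has $k+1$ components. Each call therefore makes at most $2^{k+3}n$ recursive calls. The depth is at most $k-1$, so there are $O\big((2^{k+3}n)^{k-1}\big)$ calls in total. ∎

### C. Bounds on the penalized forest

From here on, $F$ is the forest chosen by *penalize*. When $\pi_u\le\pi_v$, the definition of $w$ can be rewritten as
$$w_{uv}-4\pi_v=5\,(C_{uv}-\pi_u-3\pi_v).\tag{2}$$

**Proposition V.2:**

1. If $u$ is the parent of $v$, then $\pi_u\le\pi_v$ and $w_{uv}\le4\pi_v$.
2. If $\pi_u<\pi_v$, then $w_{uv}\ge4\pi_v$.
3. Every edge satisfies $C_{uv}\ge3\Delta_{uv}$.

*Proof:* If $u$ is the parent of $v$, then $\pi_v=\kappa(u,v)$ gives $\pi_u\le\pi_v$ and $C_{uv}\le\pi_u+3\pi_v$. Statement 1 follows from (2).

Labels are nonnegative and are assigned in nondecreasing order. Indeed, just after $v$ is labelled, the remaining old values of $\kappa$ are at least $\pi_v$ by minimality, and the new values $\kappa(v,\cdot)$ are at least $\pi_v$ by definition.

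So if $\pi_u<\pi_v$, then $u$ was labelled before $v$, and $\pi_u<\pi_v\le\kappa(u,v)$. This forces $C_{uv}\ge\pi_u+3\pi_v$. Statement 2 follows from (2), and $C_{uv}\ge3\pi_v\ge3\Delta_{uv}$. For equal labels, statement 3 is trivial. ∎

**Proposition V.3:** Every edge of $R$, directed from $u$ to $v$, satisfies $\pi_u\le\pi_v$ and $C_{uv}\le4\pi_u+3\Delta_{uv}$.

*Proof:* Deleting $uv$ from $F$ cuts off a subtree with vertex set $X\subseteq U$ and $v\in X$. Follow parents from $v$. Labels do not increase along this chain, and it ends in $D\cup T$. Hence some $x\in X$ with $\pi_x\le\pi_v$ has its parent $z$ outside $X$. Since $F-uv+zx$ is a constrained forest, the minimality of $F$ gives
$$w_{uv}\le w_{zx}\le4\pi_x\le4\pi_v.$$
If $\pi_u>\pi_v$, statement 2 of Proposition V.2 would give $w_{uv}\ge4\pi_u>4\pi_v$. Thus $\pi_u\le\pi_v$, and (2) yields $C_{uv}\le\pi_u+3\pi_v=4\pi_u+3\Delta_{uv}$. ∎

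**Proposition V.4:** $\;5C(F)\le5C_{opt}-3\Delta(H)+3\Delta(P)-5\Delta(R)$.

*Proof:* Let $\Pi=\sum_{v\in U}\pi_v$. Destinations have degree 2 in $H$, and all other labels are zero. Therefore
$$w(H)=5C_{opt}-16\Pi-3\Delta(H).$$
Now sum $\pi_u+\pi_v$ over the edges of $F$. The trunks contribute $2\pi_v$ for each destination $v$ on them. By Proposition V.3, an edge of $R$ directed from $u$ to $v$ contributes $2\pi_v-\Delta_{uv}$. The sum is thus $2\Pi-\Delta(R)$, and
$$w(F)=5C(F)-16\Pi+5\Delta(R)-3\Delta(P).$$
The claim is now the inequality $w(F)\le w(H)$. ∎

**Proposition V.5:** $\;C(B)\le2\Delta(H)+3\Delta(R)$.

*Proof:* Contract each path of $H$ to a node. The edges of $B$ form a forest on these nodes, because a loop or cycle among them would extend to a cycle of $F+H$. Root each tree of this forest, and assign each edge to its end farther from the root. Distinct bridges are thereby assigned to distinct paths of $H$.

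Suppose that the bridge directed from $u$ to $v$ is assigned to the path $Q$. Then $Q$ contains $u$ or $v$, so it reaches a label of at least $\pi_u$. Both ends of $Q$ have label zero, and hence $\Delta(Q)\ge2\pi_u$. Proposition V.3 gives $C_{uv}\le2\Delta(Q)+3\Delta_{uv}$. Summing over $B\subseteq R$ proves the claim. ∎

### D. Proof of the ratio for an arbitrary number of depots

*Proof of Theorem IV.2:* Add four times the first inequality in (1) to three times the second. Using $C(R)=C(F)-C(P)$, we get
$$13\big(C(F)+C(M)\big)\le20C(F)-4C(P)+6C(B)+3C_{opt}.$$
Propositions V.4, V.2 and V.5 give, respectively,
$$\begin{aligned}
20C(F)&\le20C_{opt}-12\Delta(H)+12\Delta(P)-20\Delta(R),\\
-4C(P)&\le-12\Delta(P),\\
6C(B)&\le12\Delta(H)+18\Delta(R).
\end{aligned}$$
Therefore
$$13\big(C(F)+C(M)\big)\le23C_{opt}-2\Delta(R)\le23C_{opt}.$$

The labelling takes $n$ rounds. After the costs are scaled to integers, each label is a multiple of $3^{-n}$ and is at most the largest cost, so all numbers have polynomial length. The remaining work is one matroid intersection and one call of *complete*. ∎
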